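# The number of prototypes of zero-error dissimilarity based classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Duin and Pękalska showed that two classes of objects, described by $n$ bounded parameters and separated by a gap $\delta$, can be classified without error from their dissimilarities to finitely many prototypes. For a Lipschitz measure their construction uses $O(\delta^{-n})$ prototypes. We study how far this can be reduced by arbitrary decision functions. For every Lipschitz measure, metric or not, $o(\delta^{-n})$ prototypes from the classes suffice. This fails under any weaker modulus of continuity. For Lipschitz measures comparable to the parameter distance, and freely chosen prototypes, the limit is given by an integral test: some such measure needs $g(\delta)$ prototypes for all small $\delta$, with $g$ non-increasing, if and only if $\int_0^1 g(\delta)\delta^{n-1}d\delta<\infty$.

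## 1 Introduction

A dissimilarity based classifier sees a new object only through its dissimilarities to a set of prototypes. Each of these may require an expensive matching of shapes or images, so the number of prototypes is a natural measure of cost.

Duin and Pękalska [1] obtain a zero-error classifier by covering both classes with patches smaller than the gap $\delta$ and taking a prototype from every patch. They then apply the nearest neighbour rule, or a continuous version of it. With $n$ parameters and a Lipschitz measure this takes $O(\delta^{-n})$ prototypes. The general bounds known for metrics [2] and semimetrics [3] are covering bounds as well, and the accompanying hardness results concern the nearest neighbour rule. Experiments indicate that other classifiers in the dissimilarity space need fewer prototypes [4].

For special measures a bounded number of prototypes identifies every object. This holds for real-analytic measures [5] and for closed Riemannian manifolds [6]. In graphs the corresponding number is the metric dimension [7], and a version that ignores nearby pairs has been determined for trees [8]. We know of no earlier result that improves the covering bound for all Lipschitz measures, or that determines the limit of such an improvement.

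First, we prove that the covering bound is never sharp for a Lipschitz measure: $o(\delta^{-n})$ prototypes from the classes suffice, uniformly over all pairs of classes. If the measure is also comparable to the parameter distance, the rules of [1] do need order $\delta^{-n}$.

Second, for the latter measures we determine exactly which monotone lower bounds can hold against all decision functions and all choices of prototypes. For instance, there is a Euclidean embeddable metric that needs $\delta^{-n}/\log^{1.01}(1/\delta)$ prototypes for all small $\delta$. No such measure needs $\delta^{-n}/\log(1/\delta)$ for all small $\delta$.

Third, we construct a continuous non-metric measure, as close as desired in ratio to the Euclidean distance, for which no classifier improves on [1] by more than a constant factor in the worst case.

## 2 Intuition

Call two objects twins if they are a distance $\delta$ apart and only nearby prototypes tell them apart. If twins have different labels, each pair needs its own prototype, whatever the decision function. This is the standard obstruction for the metric dimension of graphs [7].

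For a single value of $\delta$ one can fill the parameter space with $\delta^{-n}$ pairs of twins. In an application, however, one measure serves for classes with many different gaps. The question is how many twins one measure can have at all scales together.

A pair of twins at scale $\delta$ can be made by twisting a ball of radius proportional to $\delta$ into a new dimension. This uses a volume of order $\delta^n$. Disjoint balls therefore allow any numbers of twins with finite total volume.

One might expect to gain by placing smaller twists inside larger ones, or by giving up the triangle inequality. We show that this does not help as long as the measure stays Lipschitz. The dissimilarities to fixed prototypes are then almost affine at most positions and scales. Where they are almost affine and of full rank, distant prototypes already distinguish nearby objects.

## 3 Conditions

We identify objects with their parameters, so the set of objects is $X=[0,1]^n$, $n\ge1$. We write $|\cdot|$ for the Euclidean norm, vol for Lebesgue measure and $\#$ for cardinality. Constants $c,C>0$ may change from line to line and never depend on $\delta$.

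The first condition is that of [1] and is always assumed. The other two, with some $L\ge1$, are assumed only where stated. Neither symmetry nor the triangle inequality is required.

**Condition 3.1** $D:X\times X\to[0,\infty)$ is continuous, and $D(x,y)=0$ iff $x=y$.

**Condition 3.2** $|D(x,p)-D(y,q)|\le L(|x-y|+|p-q|)$.

**Condition 3.3** $D(x,y)\ge |x-y|/L$.

**Definition 3.1** A *$\delta$-problem* is a pair of non-empty closed sets $A,B\subset X$ with $D(x,y)>\delta$ and $D(y,x)>\delta$ for all $x\in A$, $y\in B$.

**Definition 3.2** For a finite $P\subset X$ put $D(x,P)=(D(x,p))_{p\in P}$. The set $P$ *separates* $x$ and $y$ if $D(x,P)\ne D(y,P)$. It is *sufficient* for $(A,B)$ if it separates every $x\in A$ from every $y\in B$.

Thus $P$ is sufficient exactly when some function of $D(x,P)$ classifies $A\cup B$ without error.

**Definition 3.3** $N(\delta)$ is the least $m$ such that every $\delta$-problem has a sufficient set $P\subset X$ with $\#P\le m$. The number $M(\delta)$ is defined likewise with $P\subset A\cup B$.

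Both functions are non-increasing, and $N\le M$. The prototypes may depend on the classes. In these terms the covering argument of [1] reads as follows.

**Lemma 3.1** If $x$ and $p$ are in the same class of a $\delta$-problem and $D(x,p)\le\delta$, then $p$ separates $x$ from the whole other class. If $D(x,y)\le L|x-y|$ on $X$, then $M(\delta)\le C\delta^{-n}$ for $\delta\le1$.

The first statement is immediate from definition 3.1. For the second, cut $X$ into cubes of diameter at most $\delta/L$ and take from each cube one object of each class present.

We use two known facts about Lipschitz maps. The first combines the metric differentiation theorem of Kirchheim [9] with its weak\* form [10].

**Fact 3.1** Let $Y$ be the dual of a separable Banach space and $T:\mathbb R^n\to Y$ Lipschitz. At almost every $x$, $T$ has a weak\* derivative $T'_x:\mathbb R^n\to Y$, and
$$\|Ty-Tz\|=\|T'_x(y-z)\|+o(|y-x|+|z-x|).$$
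If $Y$ is a Hilbert space, $T'_x$ is a derivative in norm.

The second is a standard consequence of Dorronsoro's theorem [11], see [12, 13]. Here $\ell(R)$ is the side of a cube $R$, and $5R$ is the concentric cube of side $5\ell(R)$.

**Fact 3.2** Let $\Psi:\mathbb R^n\to\mathbb R^n$ be $\Lambda$-Lipschitz and $\varepsilon>0$. Call a dyadic cube $R$ *bent* if no affine map is within $\varepsilon\ell(R)$ of $\Psi$ on all of $5R$. For every dyadic cube $Q$, the volumes of the bent $R\subset Q$ sum to at most $C(n,\Lambda,\varepsilon)\operatorname{vol}Q$.

## 4 The existence of small prototype sets

We first show that, apart from a small set, a Lipschitz map has one part with a small image and another on which its normalised differences have non-zero limit points.

**Lemma 4.1** Let $E\subset X$ have positive volume, let $T:X\to L^\infty(E)$ be 1-Lipschitz and let $\varepsilon>0$. There are compact sets $G_0,G_1\subset X$ with $\operatorname{vol}(X\setminus(G_0\cup G_1))<\varepsilon$ such that:

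(a) $T(G_0)$ can be covered by $o(\delta^{-n})$ sets of diameter at most $\delta/2$, as $\delta\to0$.

(b) If $x_k,y_k\in G_1$ and $Tx_k\ne Ty_k$, then a subsequence of $(Tx_k-Ty_k)/\|Tx_k-Ty_k\|_\infty$ converges in $L^2(E)$ to a non-zero function.

Proof:

1. Extend $T$ to $\mathbb R^n$ through the nearest point projection onto $X$. Since $\|\cdot\|_2\le\|\cdot\|_\infty$, fact 3.1 applies in both $L^\infty(E)$ and $L^2(E)$. The two derivatives agree because $L^2(E)\subset L^1(E)$. By the theorems of Egorov and Lusin there are compact sets $G_0,H\subset X$, together missing a volume less than $\varepsilon/2$, with the following properties. The error terms of fact 3.1 are uniform on them, $T'_x$ is non-injective on $G_0$ and injective on $H$, and $T'_x:\mathbb R^n\to L^2(E)$ depends continuously on $x\in H$.

2. Fix $K\ge1$ and let $\delta$ be small. Cover $G_0$ by $C(K\delta)^{-n}$ balls of radius $K\delta$ with centres $x\in G_0$. Cut each ball into $CK^{n-1}$ tubes parallel to a kernel vector of $T'_x$, with cross sections of diameter at most $\delta/4$. Here $C=C(n)$. For $y,z$ in one tube, $\|Ty-Tz\|_\infty\le\delta/4+o(\delta)$. So $C\delta^{-n}/K$ sets suffice. As $K$ is arbitrary, (a) follows.

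3. By compactness and uniformity there are $c,r>0$ with $\|Tx-Ty\|_2\ge c|x-y|$ for all $x,y\in H$ with $|x-y|\le r$. Write $H$ as a finite union of compact sets $H_i$ of diameter at most $r$. The Borel sets $T(H_i)\setminus\bigcup_{j<i}T(H_j)$ partition the compact set $T(H)$. The image under $T$ of the volume on $H$ is inner regular. So these Borel sets have compact subsets $Z_i$ such that $G_1=H\cap T^{-1}(\bigcup Z_i)$ satisfies $\operatorname{vol}(H\setminus G_1)<\varepsilon/2$.

4. In (b) we may assume that $Tx_k$ and $Ty_k$ converge in $L^\infty(E)$. If the limits differ we are done. Otherwise both sequences eventually lie in one $Z_i$, since these sets are compact and disjoint. Replace $x_k,y_k$ by points of $H_i$ with the same images. Then $|x_k-y_k|\to0$ by step 3. Along a subsequence $x_k\to x\in H$, $(x_k-y_k)/|x_k-y_k|\to v$ and $\|Tx_k-Ty_k\|_\infty/|x_k-y_k|\to\lambda\in[c,1]$. By step 1 the normalised differences tend to $T'_xv/\lambda\ne0$ in $L^2(E)$.

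q.e.d.

This allows us to replace most of the fine cover of lemma 3.1 by a much coarser one.

**Theorem 4.1** Under condition 3.2, $M(\delta)=o(\delta^{-n})$ as $\delta\to0$.

Proof:

By scaling $D$ we assume $L=1$. Take any $\delta_k\to0$, any $\delta_k$-problems $(A_k,B_k)$ and any $0<\varepsilon<1$. Put $S_k=A_k\cup B_k$. It is enough to find, for infinitely many $k$, a sufficient $P_k\subset S_k$ with $\#P_k\le C(n)\varepsilon\delta_k^{-n}$. Throughout, $k$ is large.

1. Cut $X$ into cubic cells of side $1/\lceil\sqrt n/\delta_k\rceil$. Their diameter is at most $\delta_k$. Let $U_k$ be the union of the cells that meet $S_k$. Along a subsequence, the indicator of $U_k$ converges weak\* in $L^\infty(X)$ to some $h\ge0$. Put $E=\{h>0\}$, so that $\operatorname{vol}(U_k\setminus E)\to0$. If $\operatorname{vol}E=0$, then $U_k$ has $o(\delta_k^{-n})$ cells and lemma 3.1 finishes the proof.

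2. Otherwise apply lemma 4.1 to $Tx=D(x,\cdot)$. Intersect $G_0$ and $G_1$ with the closed support of the volume restricted to $E$, and put $G=G_0\cup G_1$. Then $\operatorname{vol}(E\setminus G)<\varepsilon$, and by continuity
$$|D(x,p)-D(y,p)|\le\|Tx-Ty\|_\infty\qquad(p\in G).\tag{1}$$

3. Call a cell *sparse* if it has a point further than $\sigma_k\delta_k$ from $G$. For constant $\sigma_k$, a fixed fraction of every sparse cell lies outside $G$. By the Lebesgue density theorem these cells then cover a part of $G$ of volume $o(1)$. The same therefore holds for some sequence $\sigma_k\to0$, which we fix. The sparse cells in $U_k$ have total volume at most $\varepsilon+o(1)$. For every $x\in S_k$ outside these cells choose $x'\in G$ with $|x-x'|\le\sigma_k\delta_k$.

4. Divide the objects with $x'\in G_0$ into $o(\delta_k^{-n})$ groups, according to the set of lemma 4.1(a) that contains $Tx'$. For $x,p$ in one group, (1) and $D(p',p')=0$ give
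$$D(x,p)\le\|Tx'-Tp'\|_\infty+2\sigma_k\delta_k\le\delta_k.$$
Let $P_k$ consist of one object of each class present in each sparse cell and in each group, together with a maximal subset of $S_k$ with Euclidean distances at least $\delta_k/\varepsilon$. Then $\#P_k\le C(n)\varepsilon\delta_k^{-n}$.

5. Suppose that for all large $k$ some $x_k\in A_k$ and $y_k\in B_k$ are not separated by $P_k$. By lemma 3.1 neither lies in a sparse cell or a group, so $x_k',y_k'\in G_1$. Put $f_k=D(x_k',\cdot)-D(y_k',\cdot)$. By (1),
$$\|f_k\|_{L^\infty(E)}\ge f_k(y_k')\ge\delta_k-2\sigma_k\delta_k\ge\delta_k/2.$$
By lemma 4.1(b), along a subsequence $u_k=f_k/\|f_k\|_{L^\infty(E)}$ tends in $L^2(E)$ to some $u\ne0$. Choose $0<\tau<1$ such that $W=\{z\in E:|u(z)|>6\tau\}$ has positive volume.

6. Let $V_k$ be the set of points of $X$ within $\tau\delta_k$ of $P_k$. As $x_k$ and $y_k$ are not separated, $|f_k|\le2\sigma_k\delta_k+2\tau\delta_k$ on $V_k$. So $|u_k|\le5\tau$ there, and hence $\operatorname{vol}(V_k\cap W)\to0$.

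7. Every point of $U_k$ is within $(1+1/\varepsilon)\delta_k$ of some $p\in P_k$, and $V_k$ contains an axis-parallel cube of side $\tau\delta_k/\sqrt n$ with vertex $p$. So $U_k$ is covered by the translates $V_k+\delta_kw$, with $w$ in a finite set independent of $k$. For each $w$,
$$\operatorname{vol}((V_k+\delta_kw)\cap W)\le\operatorname{vol}(V_k\cap W)+\operatorname{vol}((W-\delta_kw)\setminus W)\to0,$$
by continuity of translation in $L^1$. Thus $\int_Wh=\lim\operatorname{vol}(U_k\cap W)=0$. This contradicts $h>0$ on $W$.

q.e.d.

With condition 3.3 the saving can be quantified, and the prototypes can be chosen before the classes are known. The proof uses McShane's extension formula [14] to build approximate coordinates from dissimilarities. It then applies the division into cubes with small image and non-affine cubes that Jones [12] used for bi-Lipschitz decompositions, restarting with new prototypes wherever the image becomes small.

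**Theorem 4.2** Under conditions 3.2 and 3.3 there are finite sets $P_\delta\subset X$, $0<\delta\le1$, and constants $c,C>0$ depending only on $n$ and $L$, such that
$$\max_{p\in P_\delta}|D(x,p)-D(y,p)|\ge c\delta\quad\text{whenever }D(x,y)>\delta,\tag{2}$$
and $\int_0^1\#P_\delta\,\delta^{n-1}d\delta\le C$. In particular
$$\int_0^1N(\delta)\,\delta^{n-1}d\delta\le C.$$

Proof:

All cubes $Q,R$ below are closed dyadic subcubes of $X$.

1. For every $Q$ choose $P(Q)\subset Q$ with at most $C$ elements, such that each point of $Q$ is within $\ell(Q)/(8L^2)$ of $P(Q)$. Let $x\in Q$, $|x-y|\ge\ell(Q)$, and let $p\in P(Q)$ be closest to $x$. Then
$$D(y,p)-D(x,p)\ge\frac{7\ell(Q)}{8L}-\frac{\ell(Q)}{8L}\ge\frac{\ell(Q)}{2L}.\tag{3}$$

2. Define $\Psi=\Psi^Q:X\to\mathbb R^n$ by $\Psi_i(x)=\min_{p\in P(Q)}(p_i+L\,D(x,p))$. Then
$$|\Psi(x)-\Psi(y)|\le\sqrt n\,L\max_{p\in P(Q)}|D(x,p)-D(y,p)|.\tag{4}$$
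So $\Psi$ is $\Lambda$-Lipschitz with $\Lambda=\sqrt nL^2$. Extend it to $\mathbb R^n$ through the projection onto $X$. For $x\in Q$, condition 3.3 gives $\Psi_i(x)\ge x_i$, and the closest $p$ gives $\Psi_i(x)\le x_i+\ell(Q)/4$. If $z$ lies in the concentric cube of side $\ell(Q)/2$, then $x\mapsto z+x-\Psi(x)$ maps $Q$ into itself. By Brouwer's theorem $z\in\Psi(Q)$. Hence $\operatorname{vol}\Psi(Q)\ge2^{-n}\operatorname{vol}Q$.

3. Call $R\subset Q$ *thin for $Q$* if $\operatorname{vol}\Psi(R)\le2^{-n-1}\operatorname{vol}R$. The maximal thin cubes are the *successors* of $Q$. They are proper subcubes, and their images have total volume at most $2^{-n-1}\operatorname{vol}Q$. The rest of $Q$ has an image of at least that volume, so its own volume is at least $\theta\operatorname{vol}Q$, where $\theta=2^{-n-1}\Lambda^{-n}$. Call $X$, its successors, their successors and so on the *roots*. Their volumes sum to at most $\sum_{j\ge0}(1-\theta)^j=1/\theta$.

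4. Fix $\varepsilon>0$ with $(3\sqrt n+2)\varepsilon(\Lambda\sqrt n)^{n-1}\le2^{-n-1}$. Let $R\subset Q$ have side $\ell$ and be neither thin for $Q$ nor bent for $\Psi^Q$. We claim that
$$|\Psi(x)-\Psi(y)|>\varepsilon\ell\qquad(x\in R,\ \ell\le|x-y|\le2\ell).\tag{5}$$
Let $a$ be affine and within $\varepsilon\ell$ of $\Psi$ on $5R$, which contains $y$. If (5) fails, the linear part of $a$ has a singular value at most $3\varepsilon$. Then $\Psi(R)$ has width at most $(3\sqrt n+2)\varepsilon\ell$ in some direction. Its diameter is at most $\Lambda\sqrt n\,\ell$. So $R$ is thin, a contradiction.

5. *Mark* every root $Q$, and with it every $R\subset Q$ that is bent for $\Psi^Q$. By step 3 and fact 3.2 the volumes of the marked cubes sum to at most $C$. Let $P_\delta$ be the union of the sets $P(R)$ over all marked $R$ with $\ell(R)\ge\delta/(2L)$. Then
$$\int_0^1\#P_\delta\,\delta^{n-1}d\delta\le C\sum_{R\text{ marked}}\frac{(2L\ell(R))^n}{n}\le C.$$

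6. Let $D(x,y)>\delta$, so that $|x-y|>\delta/L$. Take a largest $R\ni x$ with $\ell(R)\le|x-y|$. Either $R=X$ or $|x-y|<2\ell(R)$. In both cases $\ell(R)\ge\delta/(2L)$. If $R$ is marked, (3) gives (2). Otherwise let $Q$ be the smallest root containing $R$. Then $R$ is not bent for $\Psi^Q$. It is not thin for $Q$ either, since it would then lie in a successor of $Q$. As $P(Q)\subset P_\delta$, inequalities (4) and (5) give (2).

q.e.d.

## 5 Lower bounds

Every growth permitted by the integral in theorem 4.2 can be forced, even by a Euclidean embeddable metric that hardly distorts the parameter space.

**Theorem 5.1** Let $g:(0,1]\to[1,\infty)$ be non-increasing with $\int_0^1g(\delta)\delta^{n-1}d\delta<\infty$, and let $0<\eta<1/2$. There is a map $\varphi$ from $X$ into a Hilbert space such that $D(x,y)=\|\varphi(x)-\varphi(y)\|$ satisfies
$$(1-\eta)|x-y|\le D(x,y)\le(1+\eta)|x-y|\tag{6}$$
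and $N(\delta)\ge g(\delta)$ for all sufficiently small $\delta$.

The twist used in the proof is the logarithmic spiral map familiar from the work of John [15].

Proof:

1. Put $a=e^{-\pi/(2\eta)}<1/2$ and $m_k=\lceil g(a2^{-k-3})\rceil$. Since $g$ is monotone, $\sum_k m_k2^{-kn}<\infty$. Choose $k_0$ such that the sum over $k\ge k_0$ is at most 1. For $k=k_0,k_0+1,\dots$ select $m_k$ dyadic cubes of side $2^{-k}$ in $X$, all with disjoint interiors. This is possible because at stage $k$ the unused part is a union of such cubes and has enough volume. Enumerate the inscribed open balls as $O_j$, with centres $c_j$ and radii $r_j$.

2. Extend the basis $e_1,\dots,e_n$ by further orthonormal vectors $e'_1,e'_2,\dots$. Let $\rho_j(\alpha)$ rotate $e_1$ towards $e'_j$ by the angle $\alpha$ and fix all vectors orthogonal to both. Put $\alpha(t)=\min\{\pi/2,\eta\log(1/t)\}$, with $\alpha(0)=\pi/2$. Define
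$$\varphi(c_j+v)=c_j+\rho_j(\alpha(|v|/r_j))\,v\qquad(|v|<r_j),$$
and $\varphi(x)=x$ outside the balls.

3. Let $x=c_j+u$ and $y=c_j+v$ lie in one ball, with $|u|\le|v|$. Since $\|\rho_j(\alpha)-\rho_j(\beta)\|\le|\alpha-\beta|$, the vector $\varphi(x)-\varphi(y)$ differs from a rotation of $x-y$ by at most
$$\eta|u|\log(|v|/|u|)\le\eta(|v|-|u|)\le\eta|x-y|,$$
where the first term is read as 0 if $u=0$. This gives (6). In the same way $\|\varphi(x)-x\|\le\eta(r_j-|u|)$. If $x$ and $y$ are not in a common ball, the segment between them is connected and so contains a point $z$ outside all the balls. Then $\|\varphi(x)-x\|\le\eta|x-z|$ and $\|\varphi(y)-y\|\le\eta|y-z|$. This gives (6) again.

4. Let $a2^{-k-3}<\delta\le a2^{-k-2}$ with $k\ge k_0$, and put $r=2^{-k-1}$. With $j$ running over the $m_k$ balls of radius $r$, define
$$A=\bigcup_j\{c_j+v:|v|\le ar,\ v_1\ge ar/2\},\qquad B=\bigcup_j\{c_j+v:|v|\le ar,\ v_1\le-ar/2\}.$$
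For $x\in A$ and $y\in B$ we have $|x-y|\ge ar$, so $D(x,y)>ar/2\ge\delta$.

5. For $|v|\le ar$ the rotation is by a right angle, so
$$\varphi(c_j+v)=c_j+(0,v_2,\dots,v_n)+v_1e'_j.$$
If $p\notin O_j$, then $\varphi(p)$ is orthogonal to $e'_j$, and $D(c_j+v,p)$ does not depend on the sign of $v_1$. A sufficient set must therefore meet each of the $m_k\ge g(\delta)$ balls.

q.e.d.

This metric satisfies conditions 3.2 and 3.3 with $L=2$. Together with theorem 4.2 we obtain the integral test.

**Corollary 5.1** Let $g:(0,1]\to[1,\infty)$ be non-increasing. A measure that satisfies conditions 3.1–3.3 and has $N(\delta)\ge g(\delta)$ for all small $\delta$ exists if and only if
$$\int_0^1g(\delta)\,\delta^{n-1}d\delta<\infty.$$

It also follows that no rate can be added to theorem 4.1.

**Corollary 5.2** For every positive function $\beta$ with $\beta(\delta)\to0$ as $\delta\to0$, there is a metric satisfying (6) with $M(\delta)\ge N(\delta)\ge\beta(\delta)\delta^{-n}$ for arbitrarily small $\delta$.

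Choose $\delta_j\downarrow0$ with $\sum\beta(\delta_j)<\infty$ and apply theorem 5.1 to $g(\delta)=1+\sum_{\delta_j\ge\delta}\beta(\delta_j)\delta_j^{-n}$.

Without the Lipschitz condition the covering bound can be sharp.

**Theorem 5.2** Let $0<\eta<1/2$ and write $t=|x-y|$. For each of the following statements there is a symmetric continuous $D$, with $(1-\eta)t\le D(x,y)\le t$, for which it holds.

(a) $|D(x,p)-D(y,p)|\le Ct(1+|\log t|)^2$, and $N(\delta)\ge c\delta^{-n}$ for all $\delta\le1/16$.

(b) $|D(x,p)-D(y,p)|\le2t+\omega(t)$, and $N(\delta)\ge c\delta^{-n}$ for arbitrarily small $\delta$. Here $\omega\ge0$ is any prescribed function with $\omega(t)/t\to\infty$ as $t\to0$.

Proof:

1. Let $h_1>h_2>\cdots$ be negative integer powers of 2. Put $h_0=\infty$, $\gamma_i=1/(8i^2)$ and $K=2/\eta$. Let $s_i$ be the continuous staircase on $[0,1]$ that fixes the multiples of $h_i$, is constant on each interval $[jh_i,(j+1-\gamma_i)h_i]$, and has slope $1/\gamma_i$ on the remaining open intervals, its *ramps*. Then $0\le\xi-s_i(\xi)\le h_i$. Put $\pi_i(x)=(s_i(x_1),x_2,\dots,x_n)$ and
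$$d_i(x,p)=|\pi_i(x)-\pi_i(p)|-h_i,\qquad D(x,p)=\sup_{i\ge1}\min\{d_i(x,p),Kh_{i-1}\}.$$

2. We have $|x-p|-2h_i\le d_i(x,p)\le|x-p|$. So $D(x,p)\le|x-p|$, and $D(x,x)=\sup_i(-h_i)=0$. For $x\ne p$, the term with $Kh_i<|x-p|\le Kh_{i-1}$ gives $D(x,p)\ge(1-\eta)|x-p|$.

3. Since $|\pi_i(x)-\pi_i(y)|\le\min\{t/\gamma_i,\ t+h_i\}$,
$$|D(x,p)-D(y,p)|\le t+\sup_i\min\{t/\gamma_i,h_i\}.$$
This tends to 0 with $t$, so the symmetric function $D$ is continuous. For (a) take $h_i=2^{-i}$, which gives the stated modulus. For (b) take $h_i$ so small that $t/\gamma_i\le\omega(t)$ for all $t\le h_i$. The supremum is then at most $\max\{\omega(t),t\}$.

4. Fix $m$ and write $h=h_m$. If $|x-p|\ge(K+2)h$, the $m$-th term in the definition of $D$ is at least $Kh$ and all later terms are at most $Kh$. For such $x$ and $p$, $D(x,p)$ is the maximum of the first $m$ terms.

5. Call $j\in\{0,\dots,1/h-1\}$ *good* if $I_j=[jh,(j+\frac12)h]$ meets no ramp of $s_1,\dots,s_m$. For $i\le m$ a ramp of $s_i$ has the form $((J-u)h,Jh)$, with $J$ an integer and $u=\gamma_ih_i/h$. It meets $I_j$ only if $1\le J-j<u+\frac12$, which holds for at most $2u$ values of $j$. There are $1/h_i$ such ramps. The fraction of indices that are not good is therefore at most $2\sum_i\gamma_i=\pi^2/24<1/2$.

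6. Let $A$ consist of all $x\in X$ with $x_1\in[jh,(j+\frac18)h]$ for a good $j$, and let $B=A+\frac38he_1$. These sets have Euclidean distance $h/4$, so they form an $(h/8)$-problem. Also $\operatorname{vol}A\ge1/16$.

7. For $x\in A$ and $y=x+\frac38he_1$ we have $\pi_i(x)=\pi_i(y)$ for all $i\le m$. By step 4, only a prototype within $(K+3)h$ of $x$ can separate them. So the balls of this radius around a sufficient set cover $A$, and
$$N(h_m/8)\ge\tfrac1{16}\big(2(K+3)h_m\big)^{-n}.$$
This proves (b). With $h_m=2^{-m}$ and the monotonicity of $N$ it proves (a).

q.e.d.

## 6 Remarks

The gap condition in [1] is printed as an equivalence. Taken literally, it also bounds all dissimilarities within a class by $\delta$, and then one prototype suffices. Definition 3.1 keeps only the gap between the classes, which is what the covering argument uses.

The measures of theorem 5.2 are necessarily non-metric, because a metric with $D(x,y)\le|x-y|$ satisfies condition 3.2. Among measures close in ratio to the Euclidean distance, the triangle inequality thus guarantees a saving that is otherwise not available.

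Theorem 5.1 needs infinitely many dimensions when $g$ is unbounded. If $\varphi$ maps into $\mathbb R^d$, then at most $d+1$ prototypes, whose images affinely span $\varphi(X)$, separate all objects.

The lower bound of theorem 5.1 is not due to a few exceptional objects. With at most $g(\delta)/2$ prototypes, at least half of the balls contain none. Every decision function then has error at least $1/4$ under the uniform distribution on $A\cup B$.

## 7 The decision function

The reduced prototype sets still allow a continuous classifier.

**Theorem 7.1** If $P$ is sufficient for $(A,B)$, the sign of a continuous function of $D(x,P)$ classifies $A\cup B$ without error. For a $\delta$-problem and the set $P_\delta$ of theorem 4.2, it remains correct if each dissimilarity is measured with an error less than $c\delta/2$, with $c$ as in (2).

Proof:

The images $A'$ and $B'$ of the classes under $x\mapsto D(x,P)$ are compact and disjoint. Take $F(z)=\operatorname{dist}(z,B')-\operatorname{dist}(z,A')$ in the maximum norm. For $P_\delta$ the two images have distance at least $c\delta$ by (2).

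q.e.d.

The continuous rule of [1] takes prototypes $P_A\subset A$ and $P_B\subset B$, a width $s>0$, and the sign of
$$\sum_{p\in P_A}e^{-D(x,p)/s}-\sum_{p\in P_B}e^{-D(x,p)/s}.\tag{7}$$
A counting argument shows that neither this rule nor the nearest neighbour rule obtains the saving of theorem 4.1.

**Theorem 7.2** Under condition 3.3, for every small $\delta$ there is a $\delta$-problem on which both the nearest neighbour rule and rule (7), with any $s$, need more than $(2L\delta)^{-n}/10$ prototypes from the classes for zero error.

Proof:

1. Take a grid in $X$ with spacing $2L\delta$ and $q\ge(2L\delta)^{-n}$ points. Each of its $2^q-2$ divisions into non-empty sets $A,B$ is a $\delta$-problem.

2. The number of labelled subsets of at most $q/10$ grid points is
$$\sum_{j\le q/10}\binom qj2^j\le20^{q/10}\,(1.1)^q<(3/2)^q.$$

3. Given such a subset, the nearest neighbour rule with a fixed treatment of ties produces one labelling. At each grid point, (7) is a sum of at most $q$ exponentials in $1/s$. It therefore vanishes identically or has fewer than $q$ zeros. As $s$ varies, at most $2q^2+1$ labellings of the grid arise.

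4. For large $q$ we have $(2q^2+2)(3/2)^q<2^q-2$, so some division is not produced.

q.e.d.

## 8 Discussion

For every measure satisfying conditions 3.1–3.3, a suitable continuous classifier in the dissimilarity space needs, in the worst case, a vanishing fraction of the prototypes needed by the rules of [1] (theorems 4.1, 7.1 and 7.2). This gives a general form of the advantage observed in [4]. The advantage that can be guaranteed is small. The exponent $n$ cannot be lowered, the borderline for a lower bound at all scales is a single logarithmic factor (corollary 5.1), and under continuity alone the gain may be only a constant factor (theorem 5.2).

The results are asymptotic for a fixed number of parameters. They count the dissimilarities to be computed for a new object, not the labelled examples needed to train the decision function. The upper half of the integral test uses condition 3.3 and allows prototypes outside the classes. We have not settled whether either assumption can be removed. Theorem 4.1 needs neither, and the lower bounds of section 5 hold for prototypes chosen anywhere.
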